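# Order doubling by time transformation in Lie-Trotter splitting methods for Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lie-Trotter splitting for Langevin dynamics, a symplectic integrator of order $r$ is known to gain one order for the invariant measure if its stepsize is multiplied by a suitable function of the state. We ask how much such a time transformation can gain. For smooth confining potentials that are convex up to a bounded perturbation and have bounded derivatives of order two and higher, we give an explicit transformation that yields order $2r+1$, and order $2r+2$ for symmetric integrators. For splitting methods and symplectic partitioned Runge-Kutta methods, we characterize when these orders are the best that can be attained for all such potentials in all dimensions. The optimal order is $3$ for the symplectic Euler method, $6$ for the Störmer-Verlet method and $4n+2$ for the $n$-stage Gauss method. With separate transformations for its two substeps, the symplectic Euler method reaches every order.

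**Key words.** Langevin dynamics, splitting method, invariant measure, time transformation, backward error analysis, order barrier.

**AMS subject classifications.** 65C30, 65P10, 37M25.

## 1 Introduction

Averages with respect to a Gibbs measure are commonly computed from long numerical trajectories of the Langevin equation

$$dq=p\,dt,\qquad dp=-(\nabla V(q)+\gamma p)\,dt+\sqrt{2\gamma/\beta}\,dW,\tag{1}$$

where $y=(p,q)\in\mathbb R^{2d}$ and $\beta,\gamma>0$ are fixed. Its invariant measure $\mu$ has a density $\rho$ proportional to $e^{-\beta H}$, with $H=\frac12|p|^2+V(q)$. We study the Lie-Trotter splitting

$$y_{n+1}=\Psi_h\circ\Theta_{h,n}(y_n),\qquad \Theta_{h,n}(p,q)=\Big(e^{-\gamma h}p+\sqrt{(1-e^{-2\gamma h})/\beta}\,\xi_n,\ q\Big).\tag{2}$$

Here the $\xi_n$ are independent standard Gaussian vectors and $\Psi_h$ is an integrator for the Hamiltonian vector field $f(y)=(-\nabla V(q),p)$.

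Let $\mathcal C_P^\infty$ be the space of smooth functions whose derivatives all grow at most polynomially. We say that (2) has *order $m$ for the invariant measure* if, for each $\phi\in\mathcal C_P^\infty$ and all small $h$, every invariant probability measure $\mu_h$ of (2) satisfies

$$|\mu_h(\phi)-\mu(\phi)|\le C_\phi h^m .$$

For an ergodic scheme, the left-hand side is the error of the long time average.

Bou-Rabee and Owhadi [3] proved that a symplectic integrator $\Phi_h$ of order $r$ gives order $r$ for the invariant measure. Abdulle, Vilmart and Zygalakis [2] observed that an error in volume can compensate for an error in energy. They took $\Psi_h$ to be the time transformed integrator

$$\Phi^\alpha_h(y)=\Phi_{h\alpha_h(y)}(y),\tag{3}$$

and obtained order $r+1$ for a suitable scalar function $\alpha_h$ [2, Theorem 3.7]. Since (3) is no longer symplectic, they noted that their argument cannot be iterated.

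The aim of this paper is to answer the question that this leaves: *what is the highest order that a time transformation can extract from a given symplectic integrator?* One free scalar function faces one scalar condition, so one might expect no limit. Under Assumption A below, we prove the following.

* Order $2r+1$ is always attained, and order $2r+2$ if $\Phi_h$ is symmetric (Theorem 3.1).
* One further order requires an explicit function to have zero mean on every nondegenerate periodic orbit of $f$ (Theorem 3.2). This applies also to transformations that use global information about $V$.
* For splitting methods and symplectic partitioned Runge-Kutta methods, that further order is attainable for all potentials in all dimensions if and only if the modified Hamiltonian satisfies one explicit identity (Theorem 3.3). The identity fails for the symplectic Euler, Störmer-Verlet and Gauss methods (Section 4).
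* Transforming the two substeps of the symplectic Euler method separately removes the barrier (Theorem 5.1).

To our knowledge, $r+1$ was the best order known for (3), and no upper bound was known. High order for invariant measures has been obtained by other means, including modified equations [1, 8], the choice of splitting [9] and postprocessing [16]. State-dependent stepsizes have been used to conserve energy [6] and to improve stability or efficiency [10, 13, 15]. Our concern is the attainable order. The transformations below involve higher derivatives of $V$, and we make no claim about their efficiency.

**Assumption A.** The potential $V$ is $\mathcal C^\infty$, its derivatives of order at least two are bounded, and $q\cdot\nabla V(q)\ge C_1|q|^2-C_2$ with $C_1>0$. Moreover, $V$ is the sum of a smooth convex function and a bounded function with bounded derivatives.

This is assumed throughout. The first sentence is the setting of [2]. The second is needed only to quote a regularity result from [7].

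Section 2 reduces the order conditions to a linear equation. Section 3 proves the order doubling and its optimality, Section 4 treats the standard integrators, and Section 5 considers two time transformations.

## 2 Preliminaries

We fix notation in Section 2.1, characterize the order for the invariant measure in Section 2.2, and specialize the characterization to (3) in Section 2.3.

### 2.1 Time transformations and backward error analysis

A function of $(h,y)\in[0,h_0]\times\mathbb R^{2d}$ is *tame* if it is smooth and each of its derivatives grows at most polynomially in $y$, uniformly in $h$. An integrator is *admissible* if it is tame and

$$\Psi_h(y)=y+hf(y)+o(h)(1+|y|)$$

uniformly in $y$. Consistent splitting and partitioned Runge-Kutta methods are admissible for small $h_0$.

A *time transformation* is a tame scalar function $\alpha_h(y)$ that tends to $1$ uniformly as $h\to0$. If $\Phi_h$ is admissible, so is $\Phi_h^\alpha$. Any finite expansion with coefficients $\alpha_j\in\mathcal C^\infty_P$ is the Taylor expansion of a time transformation, namely

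$$\alpha_h(y)=1+\chi\big(h(1+|y|^2)^\ell\big)\sum_{j\ge1}h^j\alpha_j(y),\tag{4}$$

where $\chi$ is a smooth cutoff equal to $1$ near $0$ and $\ell$ is large.

We write

$$\{F,G\}=\nabla_qF\cdot\nabla_pG-\nabla_pF\cdot\nabla_qG,\qquad X_GF=\{F,G\},\qquad D=X_H .$$

Thus $D$ is the derivative along the exact Hamiltonian flow. Let $\Phi_s$ be an admissible symplectic integrator of order $r$, with stepsize $s$. Its modified Hamiltonian [5, Sect. IX.3] is a formal series

$$H+R,\qquad R=\sum_{j\ge r}s^jH_j,\qquad H_j\in\mathcal C_P^\infty .$$

This means that $F\circ\Phi_s$ has the Taylor series $e^YF$, where $Y=sX_{H+R}$. For symmetric methods, $H_j=0$ for odd $j$.

Identities between series in $s$ are understood coefficient by coefficient. The operators $e^{uY}$, $u\in\mathbb R$, preserve products and brackets, and they fix $s$ and $H+R$. Put $S=H+R+s\partial_sR$, so that $\partial_sY=X_S$. Preservation of brackets and the formula for the derivative of an exponential give

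$$e^{-uY}X_Ge^{uY}=X_{e^{-uY}G},\qquad e^{-uY}\partial_se^{uY}=\partial_s+\int_0^uX_{e^{-vY}S}\,dv.\tag{5}$$

### 2.2 A necessary and sufficient order condition

The sufficiency part of the next result is a form of [2, Theorem 3.1]. We also need necessity, so we include a proof. It uses the Poisson equation as in [12].

**Proposition 2.1.** *Let $\Psi_h$ be admissible. For small $h$, the scheme (2) has an invariant probability measure. It has order $m$ for the invariant measure if and only if, for every $y$,*

$$\delta_h(y):=\frac{\rho(\Psi_h(y))\det\Psi_h'(y)}{\rho(y)}-1=\mathcal O(h^{m+1}).\tag{6}$$

*Proof.* Let $P_h$ be the transition operator of (2), and let $\mathcal L$ and $f_\gamma$ be the generator and the drift of (1).

We first bound the moments. For small $\varepsilon$ and large $C$, the function $\Lambda=H+\varepsilon q\cdot p+C$ is comparable to $1+|y|^2$, has a bounded Hessian, and satisfies $f_\gamma\cdot\nabla\Lambda\le-c\Lambda+C'$. The increment $\Delta$ of one step from $y$ satisfies

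$$\mathbb E\Delta=hf_\gamma+o(h)\Lambda^{1/2},\qquad \mathbb E|\Delta|^{2i}\le C_i(h^{2i}\Lambda^i+h^i).$$

The Hessian of $\Lambda^n$ is $\mathcal O(\Lambda^{n-1})$. Taylor's formula therefore gives, for $h\le h_n$,

$$P_h\Lambda^n\le(1-c_nh)\Lambda^n+C_nh.$$

Since $P_h$ is Feller, an invariant probability measure exists by the Krylov-Bogoliubov argument. Iterating the inequality gives $\mu_h(\min(\Lambda^n,L))\le C_n/c_n$ for every invariant $\mu_h$ and every $L$. Hence each moment of $\mu_h$ is bounded as $h\to0$.

Next, for $\psi\in\mathcal C_P^\infty$, the formulas of Taylor and Itô give

$$P_h\psi=\psi+h\mathcal L\psi+\sum_{j=1}^{n-1}h^{j+1}\mathcal A_j\psi+\mathcal O(h^{n+1}).$$

The $\mathcal A_j$ are differential operators with coefficients in $\mathcal C_P^\infty$, and the remainder grows at most polynomially. Integrating against $\mu_h$, we obtain

$$\mu_h(\mathcal L\psi)+\sum_{j=1}^{n-1}h^j\mu_h(\mathcal A_j\psi)=\mathcal O(h^n).\tag{7}$$

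Suppose that $\psi$ has compact support. For small $h$, the preimage of this support under $\Psi_h$ lies in a fixed large ball, on which $\Psi_h$ is $\mathcal C^1$-close to the identity. As $\Theta_{h,n}$ preserves $\mu$, a change of variables gives

$$\mu(P_h\psi)-\mu(\psi)=-\mu\big((\psi\circ\Psi_h)\,\delta_h\big).$$

Thus (6) is equivalent to

$$\mu(\mathcal A_j\psi)=0,\qquad 1\le j<m,\tag{8}$$

for all compactly supported $\psi$, and then, by a cutoff, for all $\psi\in\mathcal C_P^\infty$.

If the scheme has order $m$, we may replace $\mu_h$ by $\mu$ in (7) with $n=m$, and (8) follows.

Conversely, assume (8). Under Assumption A, for $\phi\in\mathcal C_P^\infty$, each derivative of $e^{t\mathcal L}\phi-\mu(\phi)$ is bounded by a polynomial in $y$ times a decaying exponential in $t$; see [7, Sect. 2.3 and Appendix], which builds on [14]. Hence $\mathcal L\psi=\phi-\mu(\phi)$ has a solution $\psi\in\mathcal C_P^\infty$. With this $\psi$, equations (7) and (8) show that order $n-1$ implies order $n$ for $1\le n\le m$. Order $0$ follows from the moment bounds. □

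### 2.3 A linear equation for the time transformation

For the integrator (3), condition (6) is nonlinear in $\alpha_h$. It becomes linear if $h$ is regarded as a function of the step $s=h\alpha_h(y)$ actually taken. It simplifies further when written at the midpoint of the step.

Define the averaging operator $M=\int_{-1/2}^{1/2}e^{uY}du=1+Y^2/24+\dots$ and the series

$$\hat R=MR,\qquad K=MS,\qquad N=\frac12\int_0^{1/2}(e^{-uY}-e^{uY})S\,du,$$

$$g=-s\{\hat R,H+R\},\qquad \theta=2\tanh(\beta g/2).$$

Both $g$ and $N$ are $\mathcal O(s^{r+1})$, the latter because $YS=Y(s\partial_sR)$. Finally, set

$$Z=X_K+\theta\,(\partial_s+X_N).\tag{9}$$

**Lemma 2.2.** *Given a time transformation $\alpha_h$, let $I=s+\mathcal O(s^2)$ be the Taylor series of the inverse of $h\mapsto h\alpha_h(y)$, and put $J=e^{-Y/2}I$. The scheme (2) with $\Psi_h=\Phi_h^\alpha$ has order $m$ for the invariant measure if and only if*

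$$ZJ=\mathcal O(s^{m+1}).$$

*Up to any prescribed order, every series $J=s+\mathcal O(s^2)$ with coefficients in $\mathcal C_P^\infty$ arises in this way.*

*Proof.* Put $K_0=e^{Y/2}K=\int_0^1e^{uY}S\,du$. By (5), $\partial_s(F\circ\Phi_s)=X_{K_0}(F\circ\Phi_s)$, that is, $\partial_s\Phi_s=\Phi_s'X_{K_0}$. The energy error is

$$G=e^YH-H=-(e^Y-1)R=e^{Y/2}g.$$

Let $\tau=h\alpha_h$. Since $\det\Phi_s'=1$, the Jacobian determinant of (3) is $1+\{\tau,K_0\}$. Here brackets are taken at fixed $s$ and then evaluated at $s=\tau$. Differentiating $I(\tau(y),y)=h$ gives $\{I,K_0\}+\partial_sI\,\{\tau,K_0\}=0$. Therefore

$$\delta_h=e^{-\beta G}\big(1+\{\tau,K_0\}\big)-1=-\frac{e^{-\beta G}}{\partial_sI}\,Z_0I\,\Big|_{s=\tau},\qquad Z_0=X_{K_0}+(e^{\beta G}-1)\partial_s .$$

So (6) is equivalent to $Z_0I=\mathcal O(s^{m+1})$. As $\int_0^{1/2}e^{-uY}S\,du=K/2+N$, formula (5) yields

$$e^{-Y/2}Z_0e^{Y/2}=X_K+(e^{\beta g}-1)(\partial_s+X_{K/2+N})=\tfrac12(e^{\beta g}+1)Z .$$

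This proves the first claim. The second follows by inverting the series $e^{Y/2}J$ and using (4). □

## 3 Accuracy of time transformed symplectic integrators

We construct the transformation in Section 3.1, find the obstruction to a further gain in Section 3.2, and decide in Section 3.3 for which methods it is present. Throughout, we take either $k=1$, or $k=2$ provided that $H_{r+1}=0$. We put

$$m=2r+k,\qquad A=H_r,\qquad B=H_{r+k},\qquad \Omega=\{A,B\}-\beta B\,DA .\tag{10}$$

### 3.1 A time transformation that doubles the order

**Theorem 3.1.** *Let $V$ satisfy Assumption A and let $\Phi_h$ be an admissible symplectic integrator of order $r$. Let $\alpha_h$ be a time transformation such that*

$$\alpha_h^{\,r}=1-r\beta\sum_{\substack{j\ge r,\ i\ge0\\ i+j<m}}\frac{(h\alpha_h)^{i+j}}{(i+1)!}\,D^iH_j+\mathcal O(h^m).\tag{11}$$

*Then the scheme (2) with $\Psi_h=\Phi^\alpha_h$ has order $m$ for the invariant measure. In particular, order $2r+1$ is always attained, and order $2r+2$ is attained if $\Phi_h$ is symmetric.*

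*Proof.* Equation (11) determines the Taylor coefficients of $\alpha_h$ of degree less than $m$ recursively, so such a transformation exists by (4). Consider

$$J=s\,(1-r\beta\hat R)^{-1/r}.\tag{12}$$

With $Q=(1-r\beta\hat R)^{-1-1/r}$, we have

$$\{J,K\}=\beta sQ\{\hat R,K\},\qquad \partial_sJ=Q\big(1+\beta(s\partial_s-r)\hat R\big).$$

Both $\theta-\beta g$ and $\theta\{J,N\}$ are $\mathcal O(s^{3r+3})$. Using $K=H+R+M(s\partial_sR)$ and $\{\hat R,MR\}=0$, we obtain

$$ZJ=\beta sQ\Big(\{\hat R,M(s\partial_s-r)R\}-\beta\{\hat R,H+R\}\,(s\partial_s-r)\hat R\Big)+\mathcal O(s^{3r+3}).$$

The operator $s\partial_s-r$ annihilates the leading term $s^rA$. Hence

$$M(s\partial_s-r)R=ks^{r+k}B+\mathcal O(s^{r+k+1}),$$

$$(s\partial_s-r)\hat R=ks^{r+k}\Big(B+\frac{k-1}{24}D^2A\Big)+\mathcal O(s^{r+k+1}).$$

Since $3r+3\ge m+2$, it follows that

$$ZJ=k\beta s^{m+1}(\Omega-Dw)+\mathcal O(s^{m+2}),\qquad w=\frac{(k-1)\beta}{48}(DA)^2.\tag{13}$$

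By Lemma 2.2, the series $J$ gives order $m$. So does any series that agrees with it modulo $s^{m+1}$.

It remains to identify the transformation. We have $I=e^{Y/2}J=s(1-r\beta\bar R)^{-1/r}$, where $\bar R=\int_0^1e^{uY}R\,du$. The equation $I(h\alpha_h,y)=h$ thus reads

$$\alpha_h^{\,r}=1-r\beta\bar R\,\big|_{s=h\alpha_h}.$$

Now $YR=sDR$, and $Y^iR=s^iD^iR+\mathcal O(s^{2r+2})$ for $i\ge2$. Since $m\le2r+2$, the last equation agrees with (11) modulo $h^m$. □

**Relation with the results of [2].** The expansion of (11) begins with $\alpha_h=1-\beta h^rH_r$, which is the transformation of [2, Theorem 3.7]. Theorem 3.1 gains $r$ further orders over that result, and $r+1$ for symmetric methods. The series $\bar R$ is the mean, over one step of the modified flow, of the difference between the modified and the exact Hamiltonian.

### 3.2 Periodic orbits obstruct a further gain

A nonconstant periodic orbit of $f$ is *nondegenerate* if the linearization of its Poincaré map within its energy level does not have the eigenvalue $1$. For $d=1$ this condition is void.

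**Theorem 3.2.** *Let $V$ and $\Phi_h$ be as in Theorem 3.1. If some time transformation gives order $m+1$ for the invariant measure, then*

$$\oint_\Gamma\Omega\,dt=0\tag{14}$$

*for every nondegenerate periodic orbit $\Gamma$ of $f$. On the other hand, if $\Omega=Du$ for some $u\in\mathcal C_P^\infty$, then some time transformation gives order $m+1$.*

Integrals over periodic orbits are the classical obstruction to solving $Du=\Omega$ [11], and they have been used to exhibit numerical energy drift [4]. An additional argument is needed here. A competing transformation may differ from (11) at low order by first integrals of $f$, and these feed into the equation at order $m+1$.

*Proof.* If $\Omega=Du$, replace (12) by $J-k\beta s^{m+1}(u-w)$ and apply (13) and Lemma 2.2.

To prove (14), we first construct a second approximate first integral of $Z$. We have

$$K=H+(r+1)s^rA+\mathcal O(s^{r+k}),\qquad \theta=-\beta s^{r+1}DA+\mathcal O(s^{r+k+1}).$$

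Hence, for any polynomial $F$ and integer $n\ge1$,

$$ZK=\theta\big(\partial_sK+\{K,N\}\big)=-\beta r(r+1)s^{2r}A\,DA+\mathcal O(s^m),$$

$$Z\big(s^nF(A)\big)=s^n\big(F'(A)-n\beta s^rF(A)\big)DA+\mathcal O(s^{n+r+k}).$$

Since $4r\ge m$, the series

$$E=K+\beta r(r+1)\Big(\frac12s^{2r}A^2+\frac{\beta r}{3}s^{3r}A^3\Big)$$

satisfies $E=H+\mathcal O(s)$ and $ZE=\mathcal O(s^m)$.

Suppose now that order $m+1$ is attained. Lemma 2.2 provides $\tilde J=s+\mathcal O(s^2)$ with $Z\tilde J=\mathcal O(s^{m+2})$. Truncate $E$, $J$, $\tilde J$ and the coefficients of $Z$ after degree $m+1$ in $s$. All the estimates remain valid on compact sets. Now $Z$ is a smooth vector field in $(y,s)$, which equals $f$ on $s=0$ and satisfies $Zs=\mathcal O(s^2)$.

Let $\Sigma$ be a hypersurface transversal to $\Gamma$, with local coordinates $(x,H)$, $x\in\mathbb R^{2d-2}$. Then $(x,E,J)$ are local coordinates on $\Sigma\times\mathbb R$ near $s=0$. The return map of $Z$ to $\Sigma\times\mathbb R$ is smooth, and on $J=0$ it is the Poincaré map of $\Gamma$. By nondegeneracy and the implicit function theorem, there is a smooth curve of points

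$$z_\varepsilon=\big(x(\varepsilon),H(\Gamma),\varepsilon\big),\qquad z_0\in\Gamma\times\{0\},$$

whose $x$-coordinate is unchanged by the return map.

Until its return, the trajectory from $z_\varepsilon$ stays within $\mathcal O(\varepsilon)$ of $\Gamma$ and has $s=\varepsilon+\mathcal O(\varepsilon^2)$. Integrating $ZE$, $ZJ$ and $Z\tilde J$ along it gives the increments

$$\Delta E=\mathcal O(\varepsilon^m),\qquad \Delta J=k\beta\varepsilon^{m+1}\oint_\Gamma\Omega\,dt+\mathcal O(\varepsilon^{m+2}),\qquad \Delta\tilde J=\mathcal O(\varepsilon^{m+2}).$$

We can write $\tilde J=J+J^2F(x,E,J)$ with $F$ smooth. Since $\Delta x=0$, this gives

$$\Delta\tilde J=\big(1+\mathcal O(\varepsilon)\big)\Delta J+\mathcal O(\varepsilon^2)\,\Delta E .$$

Comparing the coefficients of $\varepsilon^{m+1}$ proves (14). □

### 3.3 Optimality of the doubled order

We now regard a method as a rule that assigns an admissible symplectic integrator to every $d$ and every $V$ satisfying Assumption A. We call the method *natural* if, in each dimension, each $H_j$ is a fixed polynomial in $p$ and the derivatives of $V$ of positive order at $q$, and if:

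* **(N1)** $H_j=0$ wherever $V$ is locally constant;
* **(N2)** replacing $(p,V)$ by $(\lambda p,\lambda^2V)$, with $\lambda\ne0$ real, multiplies $H_j$ by $\lambda^{j+2}$;
* **(N3)** for a decoupled potential $V_1(q^1)+V_2(q^2)$, $H_j$ is the sum of the corresponding terms of the two subsystems.

Consistent kinetic-potential splitting methods and symplectic (partitioned) Runge-Kutta methods are natural. Indeed, their $H_j$ are linear combinations of elementary Hamiltonians, indexed by trees with $j+1$ vertices [5, Sects. IX.9-IX.10]. Each such tree contains a derivative of $V$, has weight $j+2$ under the scaling, and is connected.

We write $\equiv$ for identities valid for all $d$ and $V$, and let $r$ be the first index with $H_r\not\equiv0$. The *optimal order* $m^*$ is the supremum of the integers $n$ such that, for every $d$ and every $V$ satisfying Assumption A, some time transformation gives order $n$. The transformation may depend on $V$ in any way.

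**Theorem 3.3.** *Consider a natural method of order $r$ and any $\beta,\gamma>0$.*

1. *If $H_{r+1}\not\equiv0$, then $m^*=2r+1$.*
2. *If $H_{r+1}\equiv0$ and there is no constant $c$ with $H_{r+2}\equiv cD^2H_r$, then $m^*=2r+2$.*
3. *In the remaining case, $m^*\ge2r+3$.*

The proof tests (14) on pairs of decoupled systems. We need two lemmas on periodic orbits. A solution of period $T$ is called *embedded* if $t\mapsto q(t)$ is injective on $\mathbb R/T\mathbb Z$ and $\dot q$ never vanishes.

**Lemma 3.4.** *Every smooth embedding $q:\mathbb R/T\mathbb Z\to\mathbb R^d$ solves $\ddot q=-\nabla V(q)$ for some $V$ satisfying Assumption A. Suppose that it solves this equation for given potentials $V_i$ on finitely many disjoint open arcs. Then $V-V_i$ can be taken constant in a neighbourhood of a prescribed compact subarc of the $i$th arc.*

*Proof.* On a tubular neighbourhood of the curve, define

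$$V_*(q(t)+\xi)=-\tfrac12|\dot q(t)|^2-\ddot q(t)\cdot\xi,\qquad \xi\perp\dot q(t).$$

Then $\nabla V_*(q(t))=-\ddot q(t)$. For a suitable constant $c_i$, the function $V_i+c_i-V_*$ and its gradient vanish along the $i$th arc. Add these functions to $V_*$, multiplied by cutoffs that equal $1$ near the prescribed subarcs. Choose the cutoffs with disjoint supports, each meeting the curve only in its own arc. The gradient on the curve is then unchanged. Finally, interpolate to $|q|^2/2$ away from the curve. □

**Lemma 3.5.** *For a natural method, let $\Gamma$ be an embedded periodic orbit with $\oint_\Gamma\Omega\,dt\ne0$. After a compactly supported change of $V$, the same $\Gamma$ is a nondegenerate periodic orbit with $\oint_\Gamma\Omega\,dt\ne0$.*

*Proof.* Let $V_\lambda=V-\frac\lambda2\chi\,\mathrm{dist}(\cdot,q(\mathbb R))^2$, where $\chi$ is supported in a tubular neighbourhood of the curve and equals $1$ near it. Then $\Gamma$ is an orbit for every $\lambda$. The integral of $\Omega$ is a polynomial in $\lambda$ that does not vanish at $0$, so it is nonzero for large $\lambda$. It remains to prove nondegeneracy for large $\lambda$.

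An eigenvector of the linearized Poincaré map with eigenvalue $1$ gives a solution $\delta q=\xi+\eta\dot q$ of the variational equation, with $\xi\perp\dot q$ periodic and with zero linearized energy. The variational equation and the energy condition read

$$\delta\ddot q=-V''\delta q+\lambda\xi,\qquad \dot\eta\,|\dot q|^2=2\,\ddot q\cdot\xi .$$

Take the scalar product of the first with $\xi$ and use $\dddot q=-V''\dot q$. We find

$$\ddot\xi\cdot\xi+4\frac{(\ddot q\cdot\xi)^2}{|\dot q|^2}+V''(\xi,\xi)=\lambda|\xi|^2 .$$

Integration over a period gives $\lambda\int|\xi|^2\le C\int|\xi|^2$, with $C$ independent of $\lambda$. For $\lambda>C$ we get $\xi=0$ and $\dot\eta=0$. The variation is then tangent to $\Gamma$, a contradiction. □

*Proof of Theorem 3.3.* Take $k=1$ in case 1 and $k=2$ otherwise. Theorem 3.1 gives $m^*\ge2r+k$. In case 3 we have $B=cD^2A$, so that

$$\Omega=c\,D\Big(\{A,DA\}-\frac\beta2(DA)^2\Big),$$

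and Theorem 3.2 gives $m^*\ge2r+3$.

Now assume $m^*>2r+k$. We show that $B\equiv0$ if $k=1$, and that $B$ is a constant multiple of $D^2A$ if $k=2$. This excludes cases 1 and 2.

*Step 1: (14) holds for all periodic orbits.* By Theorem 3.2 and Lemma 3.5, it holds for all embedded ones. For any orbit, write $a(t)$ and $b(t)$ for the values of $A$ and $B$ along it.

Let $\Gamma_1,\Gamma_2$ be orbits of two systems with a common period $T$. For each $u$, the curve $\Gamma^u(t)=(\Gamma_1(t),\Gamma_2(t+u))$ is an orbit of the decoupled system, whose potential satisfies Assumption A. By (N3), with all integrals taken over $[0,T]$,

$$\int_{\Gamma^u}\Omega\,dt=\int_{\Gamma_1}\Omega\,dt+\int_{\Gamma_2}\Omega\,dt-\beta\int_0^T\big(b_1(t)\dot a_2(t+u)+b_2(t+u)\dot a_1(t)\big)\,dt.\tag{15}$$

The last integral has zero mean in $u$. Given any $\Gamma_1$, choose for $\Gamma_2$ a circular orbit of minimal period $T$ of a planar harmonic oscillator. Then $\Gamma_2$ and all $\Gamma^u$ are embedded. Averaging (15) over $u$ proves (14) for $\Gamma_1$.

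*Step 2: a relation between $a$ and $b$.* By Step 1, the last integral in (15) vanishes for all $\Gamma_1$, $\Gamma_2$ and $u$. Write $a(t)=\sum_\omega\hat a(\omega)e^{i\omega t}$, and similarly for $b$. Taking Fourier coefficients in $u$ gives

$$\hat b_1(-\omega)\,\hat a_2(\omega)=\hat a_1(-\omega)\,\hat b_2(\omega),\qquad\omega\ne0.\tag{16}$$

We use the following consequence of Lemma 3.4. Let $d\ge2$ and take any potential and any point $(p,q)$ with $p\neq0$. A short arc of the trajectory through this point extends to an embedded closed curve that contains a straight piece traversed at constant speed. So the point lies on a periodic orbit of a potential which agrees with the given one near $q$, up to a constant, and is constant near part of the straight piece. By (N1), $a$ and $b$ vanish on a time interval along this orbit. The case $d=1$ reduces to $d=2$ by adding a coordinate with locally constant potential.

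Since $A\not\equiv0$, this construction gives an orbit $\Gamma_*$ on which $a_*$ is not constant. Choose $\omega_*\ne0$ with $\hat a_*(\omega_*)\neq0$ and define $c\in\mathbb C$ by

$$\hat b_*(\omega_*)=c\,\omega_*^k\,\hat a_*(\omega_*).$$

For real $\lambda\ne0$, the curve $(\lambda p_*(\lambda t),q_*(\lambda t))$ is an orbit for the potential multiplied by $\lambda^2$. By (N2), at the frequency $\nu=\lambda\omega_*$ it has $\hat a(\nu)\ne0$ and $\hat b(\nu)=c\,\nu^k\hat a(\nu)$.

Now take any orbit of period $T$ and any nonzero $\omega\in(2\pi/T)\mathbb Z$. The rescaled orbit with $\nu=-\omega$ has a period commensurate with $T$. Using it as $\Gamma_1$ in (16) gives

$$\hat b(\omega)=c\,(-\omega)^k\,\hat a(\omega).$$

Apply this to $\Gamma_*$ itself. For $k=1$, the choice $\omega=\omega_*$ gives $c=0$. For $k=2$, the choice $\omega=-\omega_*$ shows that $c$ is real. In both cases, $b+c\,\ddot a$ is constant along every periodic orbit.

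*Step 3: conclusion.* On the orbits constructed in Step 2 this constant is zero, because $a$ and $b$ vanish on an interval. Hence $B+cD^2A=0$ for every potential at every point with $p\ne0$, and by continuity everywhere. □

## 4 Application to standard integrators

The expansions of $\alpha_h$ below are to be cut off as in (4).

### 4.1 The symplectic Euler method

For the method $p_1=p-h\nabla V(q)$, $q_1=q+hp_1$, we have

$$H_1=-\tfrac12\,p\cdot\nabla V,\qquad H_2=\tfrac1{12}\big(V''(p,p)+|\nabla V|^2\big).$$

Theorem 3.3 gives $m^*=3$. By (11), this order is attained with

$$\alpha_h=1+\frac{\beta h}2\,p\cdot\nabla V+h^2\Big(\frac{\beta^2}4(p\cdot\nabla V)^2+\frac\beta6V''(p,p)-\frac\beta3|\nabla V|^2\Big).$$

The first two terms form the second order scheme (36) of [2].

The barrier is already present for $d=1$. There

$$24\{H_1,H_2\}=p^4V''''-D(2pV'V''+p^3V'''),\qquad 12\,DH_2=p^3V''',$$

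and an integration by parts gives

$$\oint\Omega\,dt=\frac1{24}\oint p^4\,\big(V''''-\beta V'V'''\big)\,dt .$$

This is nonzero on small orbits around any nondegenerate local minimum at which $V''''\ne0$. In particular, no time transformation gives order $4$ for the quartic test potential of [2], however it is modified at infinity to satisfy Assumption A.

### 4.2 The Störmer-Verlet method

For the velocity form of this symmetric method,

$$H_2=\tfrac1{12}V''(p,p)-\tfrac1{24}|\nabla V|^2,\qquad H_4=\tfrac1{80}|V''p|^2-\tfrac1{60}D^2H_2 .$$

On a nonconstant orbit of the harmonic oscillator, $H_4$ has positive mean and $D^2H_2$ has zero mean. Hence case 2 of Theorem 3.3 applies, and $m^*=6$. This order is attained with

$$\begin{aligned}\alpha_h=1&-\beta h^2H_2-\tfrac12\beta h^3DH_2+h^4\big(\tfrac32\beta^2H_2^2-\beta H_4-\tfrac16\beta D^2H_2\big)\\&+h^5\big(2\beta^2H_2\,DH_2-\tfrac12\beta DH_4-\tfrac1{24}\beta D^3H_2\big),\end{aligned}$$

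whereas [2, Theorem 3.7] gives order $3$.

The barrier is present for $d=2$. By Lemma 3.4, there is an embedded orbit with a free flight of kinetic energy $e$ along the first coordinate axis. Near this flight, add to $V$ a small compactly supported function $U(x)$ of the first coordinate. The curve remains an orbit. Along the flight $p^2=2(e-U)$ and $24\,dH_2=3U''\,d(p^2)+2p^2\,dU''$. After an integration by parts, $\oint H_4\,DH_2\,dt$ is seen to change by

$$\frac1{80}\int p^2(U'')^2\,dH_2=-\frac1{288}\int(e-U)\,U'\,(U'')^3\,dx .$$

This is nonzero if $U'$ is a small multiple of a slightly smoothed triangular bump with unequal slopes, followed by a translate of its negative. So $\oint H_4\,DH_2\,dt\ne0$ for at least one of the two potentials. The two terms of $\Omega$ scale with different powers of $\lambda$ in (N2), so $\oint\Omega\,dt\neq0$ after a rescaling. Lemma 3.5 and Theorem 3.2 now give a planar potential for which order $7$ is impossible.

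### 4.3 The Gauss methods

The $n$-stage Gauss method is symmetric and symplectic, with $r=2n$. Its stability function is $P(z)/P(-z)$, where

$$P(z)=1+\frac z2+\frac{n-1}{4(2n-1)}z^2+\dots$$

has degree $n$ and leading coefficient $\kappa\ne0$. For $V=q^2/2$ the method is a rotation by an angle $\vartheta(h)=h+\mathcal O(h^{2n+1})$, and its modified Hamiltonian is $\vartheta(h)H/h$.

The function $(\vartheta'(h)-1)|P(ih)|^2$ is a polynomial of degree $2n$ with leading coefficient $-\kappa^2$, and it is $\mathcal O(h^{2n})$. Therefore

$$\vartheta'(h)=1-\frac{\kappa^2h^{2n}}{|P(ih)|^2}=1-\kappa^2h^{2n}+\frac{\kappa^2h^{2n+2}}{4(2n-1)}+\dots$$

For this potential, $H_{r+2}$ is a nonzero multiple of $H$, while $D^2H_r=0$. Thus $m^*=4n+2$. In particular, $m^*=6$ for the implicit midpoint rule.

## 5 Two time transformations remove the barrier

The barrier is caused by using one transformation for the whole step. Consider instead the symplectic Euler method with a separate stepsize in each substep,

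$$p_1=p-\sigma_h(p,q)\nabla V(q),\qquad q_1=q+\tau_h(p_1,q)\,p_1 .\tag{17}$$

For $(p,q)$ in a compact set and small $h$, define $\sigma,\tau=h+\mathcal O(h^2)$ by

$$\int_0^\sigma\rho(p-t\nabla V(q),q)\,dt=h\,\rho(p-\sigma\nabla V(q),q),\qquad \int_0^\tau\rho(p,q+tp)\,dt=h\,\rho(p,q).\tag{18}$$

The Taylor coefficients of $\sigma$ are polynomials in $p\cdot\nabla V$ and $|\nabla V|^2$. Those of $\tau$ are polynomials in the derivatives of $t\mapsto V(q+tp)$ at $0$.

**Theorem 5.1.** *Let $V$ satisfy Assumption A and let $n\ge1$. Let $\sigma_h/h$ and $\tau_h/h$ be time transformations such that $\sigma_h$ and $\tau_h$ agree with the solutions of (18) up to $\mathcal O(h^{n+1})$. Then the scheme (2) with the integrator (17) has order $n$ for the invariant measure.*

*Proof.* Let $\varphi_t$ be the flow of a divergence-free vector field $X$, and let $\varsigma$ be a smooth function. The map $z\mapsto\varphi_{\varsigma(z)}(z)$ has Jacobian determinant $1+X\varsigma$. It therefore pulls the density $\rho$ back to

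$$(\rho\circ\varphi_\varsigma)(1+X\varsigma)=\rho+X\int_0^\varsigma\rho\circ\varphi_t\,dt.\tag{19}$$

First use the exact solutions of (18) in (17), and regard both as functions of the intermediate point $z=(p_1,q)$. This is possible on any compact set for small $h$.

The map $z\mapsto(p_1,q_1)$ has the above form with $X=X_{|p|^2/2}$ and $\varsigma=\tau$. The map $z\mapsto(p,q)$ has it with $X=-X_V$ and $\varsigma=\sigma$. By (18), the integral in (19) equals $h\rho(z)$ in both cases. The two pulled back densities are thus $\rho+hX_{|p|^2/2}\rho$ and $\rho-hX_V\rho$. They coincide because $D\rho=0$, and hence $\delta_h=0$.

Passing to $\sigma_h,\tau_h$ changes the map and its Jacobian by $\mathcal O(h^{n+1})$. The integrator (17) is admissible, so Proposition 2.1 applies. □

## 6 Conclusion

Under Assumption A, a single scalar time transformation raises the order of a symplectic integrator for the invariant measure from $r$ to $2r+1$, and to $2r+2$ in the symmetric case. For natural methods, Theorem 3.3 says exactly when these orders are optimal over all potentials and dimensions. They are optimal for the symplectic Euler, Störmer-Verlet and Gauss methods.

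Two questions are not settled here. In case 3 of Theorem 3.3 we prove only the lower bound $2r+3$. For symmetric natural methods with $d=1$, the function $\Omega$ with $k=2$ is odd in $p$ and integrates to zero on every periodic orbit, so Theorem 3.2 gives no upper bound in that dimension.

## References

[1] A. Abdulle, G. Vilmart, and K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.*, 52(4):1600–1622, 2014.

[2] A. Abdulle, G. Vilmart, and K. C. Zygalakis. Long time accuracy of Lie-Trotter splitting methods for Langevin dynamics. *SIAM J. Numer. Anal.*, 53(1):1–16, 2015.

[3] N. Bou-Rabee and H. Owhadi. Long-run accuracy of variational integrators in the stochastic context. *SIAM J. Numer. Anal.*, 48(1):278–297, 2010.

[4] E. Faou, E. Hairer, and T.-L. Pham. Energy conservation with non-symplectic methods: examples and counter-examples. *BIT*, 44:699–709, 2004.

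[5] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration.* Springer, Berlin, second edition, 2006.

[6] C. Kane, J. E. Marsden, and M. Ortiz. Symplectic-energy-momentum preserving variational integrators. *J. Math. Phys.*, 40:3353–3371, 1999.

[7] M. Kopec. Weak backward error analysis for Langevin process. *BIT*, 55:1057–1103, 2015. arXiv:1310.2599.

[8] A. Laurent and G. Vilmart. Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.*, 89:169–202, 2020.

[9] B. Leimkuhler, C. Matthews, and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.*, 36:13–79, 2016.

[10] A. Leroy, B. Leimkuhler, J. Latz, and D. J. Higham. Adaptive stepsize algorithms for Langevin dynamics. arXiv:2403.11993, 2024.

[11] A. N. Livšic. Homology properties of Y-systems. *Math. Notes*, 10:758–763, 1971.

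[12] J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, 48(2):552–577, 2010.

[13] A. S. Richardson and J. M. Finn. Symplectic integrators with adaptive time steps. arXiv:1108.0322, 2011.

[14] D. Talay. Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme. *Markov Process. Related Fields*, 8(2):163–198, 2002.

[15] J. H. Tran, T. S. Kleppe, and N. Bou-Rabee. Locally adaptive step sizes for Hamiltonian Monte Carlo methods. arXiv:2610.16506, 2026.

[16] G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM J. Sci. Comput.*, 37(1):A201–A220, 2015.
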